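# On the Number of Mass Points of Optimal i.i.d. Inputs for Molecular Receivers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a receiver with $N$ ligand receptors, each a two-state Markov chain driven by a common input. The binding probability ranges over $[a,b]\subset(0,1)$, and the release probability is $\beta\in(0,1)$. Tahmasbi and Fekri showed that a discrete input achieving the i.i.d. capacity has at most $(N+4)/2$ mass points. For all fixed $a,b,\beta$, we prove that this number lies between $(\kappa-o(1))N^{2/3}$ and $(\gamma+o(1))N$, with explicit $\kappa>0$ and $\gamma<1/2$. We then prove that it equals $(\kappa+o(1))N^{2/3}$ when $b-a$ is below a threshold that depends only on bounds for $(\beta+b)/(\beta+a)$ and $1/(2-\beta-b)$. This covers any fixed reaction rates and positive concentration limits once the sampling period is short enough.

## I. Introduction

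A cell reads a chemical signal through receptors that bind and release molecules at random. A bound receptor ignores the input, so each symbol affects how many receptors can read the later ones. A basic question about this channel with memory is how many concentration levels an optimal transmitter needs.

A memoryless model of the receptors was studied in [2]. For one Markov receptor, a binary i.i.d. input is optimal [3]. Several receptors with binary inputs and very short epochs were treated in [4]. For the memoryless binomial channel with $n$ trials, the support size is at most about $n/2$ [5] and at least of order $\sqrt{n\log\log n}$ [6]. For the Gaussian channel with amplitude $A$, growth of order $A^{4/3}$ was predicted in [7]. A lower bound of that order was proved in [8], and the exact asymptotics in [9] and [10].

The closest work is that of Tahmasbi and Fekri [1], whose model we use. They bounded the number $K_N$ of mass points of an optimal i.i.d. input by $(N+4)/2$. We know of no later improvement for this channel.

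Let $u_+$ be the largest unbound fraction that a large receiver can reach in steady state, given in (3) below, and put

$$\kappa=\frac38\Big(\frac{3}{4\pi^2}\Big)^{1/3}u_+^{2/3}\big(2\arcsin\sqrt b-2\arcsin\sqrt a\big)^{4/3}.$$

Our main result, Theorem 3, states that $K_N\sim\kappa N^{2/3}$ whenever

$$\beta+b\le\min\{\Lambda(\beta+a),\,2-1/\Lambda\},\qquad b-a\le\delta(\Lambda).\tag{1}$$

Here $\Lambda>1$ is arbitrary, and $\delta(\Lambda)>0$ is a non-explicit constant independent of $N$. Without (1), we prove the same lower bound (Theorem 1), but only a linear upper bound with coefficient below $1/2$ (Theorem 2). As in [1], we assume throughout that the binding probability stays strictly between $0$ and $1$.

Several ideas come from the Gaussian case. The local mass bounds, the half-line limit, and the use of both contact conditions to restrict supporting slopes are in [9]. A related phase condition is in [10]. Weighted tests of optimality appear in [8], [9], and our test function for individual masses is from [8].

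The receiver raises three further difficulties. Its state law depends on the input law, so the usual concavity argument is unavailable. Its optimality condition contains an unknown term for the effect of an input on later epochs. Finally, it mixes channels with different noise levels, so the total positivity arguments of [9], [10] do not apply.

Section II fixes notation and lists the results we quote. Section III gives the model, and Section IV the results. The analytic lemmas are in the Appendix.

## II. Notations and Preliminaries

Logarithms are natural, $H$ is the binary entropy, and $D$ is relative entropy. We write $\phi_t$ for the centered Gaussian density of variance $t$, and $W_k(j|x)=\binom kjx^j(1-x)^{k-j}$, extended to complex arguments by the gamma function. Positive constants $c,C$ may change from line to line and do not depend on $N$.

A quantity is *negligible* if it is $O(e^{-BN^{1/3}})$ for every $B$. The sign $\simeq$ means equality up to a negligible error. We put $r=N^{1/6}(\log N)^{1/3}$, so that $e^{-cr^2}$ is negligible. A function on a compact interval, depending on $N$, is *regular* if it agrees, up to a negligible error, with a function that is holomorphic and bounded by $N^C$ on a fixed complex neighborhood.

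Besides Jensen's formula and the two-constants theorem, we use four facts.

**(F1)** Suppose $f$ is holomorphic and bounded by $N^C$ within distance $c\sqrt N$ of a real interval of length $O(N)$, and negligible within that distance of its ends. Then its sum over the integers of the interval is $\simeq$ its integral. This follows by integrating $f(j)\cot\pi j$ around a rectangle.

**(F2)** A sequence of subharmonic functions that is locally bounded above, and does not tend to $-\infty$ locally uniformly, has a subsequence converging in $L^1_{\rm loc}$ to a subharmonic function. On a compact set, the upper limit of the maxima is at most the maximum of the limit [11, Thm. 4.1.9].

**(F3)** Let $h\to0$, and let the functions $u_h(Z)$ be locally bounded in $L^2$. Along a subsequence there is a positive *semiclassical measure* $m$ with $\langle p(Z,-ih\partial_Z)u_h,u_h\rangle\to\int p\,dm$ for smooth compactly supported symbols $p(Z,\Xi)$ [12, Ch. 5]. The same proof allows averaging over a parameter $t$ in a compact set, which becomes a coordinate of $m$. If every $(h\partial_Z)^lu_h$ is locally bounded in $L^2$, then symbols polynomial in $\Xi$ are allowed.

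**(F4)** For unit-variance Gaussian noise and inputs in an interval of length $A$, the optimal input has $(c_0+o(1))A^{4/3}$ mass points as $A\to\infty$ [9, Thm. 1.2], [10, Thm. 1]. Here $c_0=\frac38(3/4\pi^2)^{1/3}$, so that

$$c_0A^{4/3}=\frac1{2\pi}\int_0^A\Big(\frac{3\pi d(z)}2\Big)^{1/3}dz,\qquad d(z)=\min(z,A-z).\tag{2}$$

Fact (F4) is used only in Lemma 7.

## III. Stochastic Model of the Channel

*1) Input.* In [1], a concentration acts through a continuous, strictly increasing binding probability. We take this probability as the input, so $X_i\in[a,b]$ with $0<a<b<1$.

*2) Output.* The output $Y_i$ lists the states, bound or unbound, of all $N$ receptors.

*3) Channel State Transition.* Given the inputs, the receptors move independently. An unbound receptor binds with probability $X_i$, and a bound one is released with probability $\beta$. Given an i.i.d. input with infinite past, each receptor is therefore unbound with probability

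$$U_i=f_{X_i}(U_{i-1}),\qquad f_x(u)=\beta+(1-\beta-x)u .$$

These maps contract by the factor $\lambda=\max_{[a,b]}|1-\beta-x|<1$. They preserve $[u_-,u_+]\subset(0,1)$, where

$$u_+=\begin{cases}\dfrac{\beta}{\beta+a},&\beta+a\le1,\\[2mm] \dfrac{\beta(2-\beta-a)}{1-(1-\beta-a)(1-\beta-b)},&\beta+a>1,\end{cases}\tag{3}$$

and $u_-=\min\{f_b(u_+),\beta/(\beta+b)\}$. In the two cases, $u_+$ is the fixed point of $f_a$ and of $f_a\circ f_b$, respectively. If $U$ has the stationary law, the number $k$ of unbound receptors has law $\mathbb E\,W_N(\cdot|U)$.

*4) Capacity.* For an input law $P$, let $Q_k=\int W_k(\cdot|x)\,dP$, and let $I_k$ be the mutual information across $W_k$. By [1], the information rate is

$$R(P)=H(Y_1|Y_0)-H(Y_1|Y_0,X_1)=\mathbb E\,I_k .$$

The i.i.d. capacity is the maximum of this weakly continuous function. From now on, $P$ is any maximizer and $K_N=|\operatorname{supp}P|$.

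## IV. Results

We first derive the analogue of Smith's optimality condition [13]. Define

$$\bar I(u)=\sum_kW_N(k|u)I_k,\qquad V(x)=\sum_{i\ge0}\Big(\mathbb E[\bar I(U_i)\mid X_0=x]-\mathbb E\,\bar I(U_i)\Big),$$

$$F(x)=R(P)-V(x)-\mathbb E\,D\big(W_k(\cdot|x)\,\|\,Q_k\big).$$

**Proposition 1.**

1. $F\ge0$ on $[a,b]$, and $F=0$ on $\operatorname{supp}P$.
2. $|V|\le C$ on $[a,b]$.
3. $F-(\mathbb Ek)H$ is a polynomial bounded on $\mathbb C$ by $N^C(|x|+|1-x|)^N$. In particular, $K_N$ is finite.

*Proof.* 1) Differentiate $R((1-\varepsilon)P+\varepsilon\delta_x)$ at $\varepsilon=0$. The change in $I_k$ contributes $D(W_k(\cdot|x)\|Q_k)-I_k$. Changing the law of each past input in turn contributes the terms of $V$, which decay geometrically. The derivative is thus $-F(x)$, so $F\ge0$. Since $\int F\,dP=0$, it vanishes on the support.

2) Predict trial $k+1$ by $(j+1)/(k+2)$ after $j$ successes. Jensen's inequality and $\sum_jW_k(j|x)/(j+1)\le1/((k+1)x)$ give $0\le I_{k+1}-I_k\le1/(k+1)$. Hence $0\le\bar I'(u)\le1/u$, and $|V'|\le1/(u_-(1-\lambda))$. Finally, $\int V\,dP=0$.

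3) We have $|\log(Q_k(j)/\binom kj)|\le CN$ and $\sum_j|W_k(j|x)|=(|x|+|1-x|)^k$. This handles the divergence. For $V$, note that $U_i$ is an affine function of $x=X_0$, has slope at most $\lambda^i$ in modulus, and maps $[0,1]$ into itself. Thus $|U_i|+|1-U_i|\le|x|+|1-x|$, and the bound can be summed over $i$. Since $H$ is not a polynomial, $F$ has finitely many zeros in $[a,b]$. ∎

We now pass to units in which the noise is of order one. Put

$$\theta(x)=2\arcsin\sqrt x,\qquad z=\sqrt{u_+N}\,\big(\theta(x)-\theta(a)\big),\qquad t=u_+N/k .$$

The input interval becomes $[0,A]$, where $c_0A^{4/3}=\kappa N^{2/3}$. We regard $P$, $F$ and $V$ as functions of $z$. We also condition $k$ to lie within $N^{3/4}$ of $[u_-N,u_+N]$, which has a negligible effect by Hoeffding's inequality. Then $1-o(1)\le t\le C$. Let $\Pi$ be the law of $t$, and let $\mathbb E$ average over it.

Define

$$w_t(s,z)=kx'(s)\,W_k\big(kx(s)\,|\,x(z)\big),\qquad T\sigma(s)=\int w_t(s,z)\,d\sigma(z).$$

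We use this formula while $x(s)$ and $x(z)$ lie in a fixed small neighborhood of $[a,b]$, and set $w_t=0$ elsewhere. In that region, Stirling's formula gives

$$w_t(s,s+v)=\phi_t(v)\exp\Big(\frac{\Gamma(x(s))\,v^3}{t\sqrt N}+O\Big(\frac{1+|v|^4}{N}\Big)\Big),\tag{4}$$

also for complex arguments. Here $\Gamma$ is analytic, and real on the real axis. For real arguments in the region, $ce^{-Cv^2}\le w_t(s,s+v)\le Ce^{-cv^2}$.

The next proposition absorbs the memory term $V$ into a slowly varying density.

**Proposition 2.** For large $N$ there are a multiple $\mu$ of $P$ and a density $\rho$ on $[-2r,A+2r]$, with $c\le\rho\le C$ and $|\rho'|\le N^{-2/5}$, such that:

1. $\mu[z,z+1]\le C$ and $\mu[z-C,z+C]\ge c$ for $z\in[0,A]$.
2. Put $L=\log(T\mu/T\rho)$. For each fixed $B$, uniformly in $z_0\in[0,A]$ and complex $z$ with $|z-z_0|\le BN^{1/6}$,

$$F(z)\simeq\mathbb E\int_{z_0-r}^{z_0+r}w_t(s,z)L(s)\,ds.\tag{5}$$

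*Proof.* Define $s_j$ by $kx(s_j)=j$. The factor $kx'(s)$ cancels in the likelihood ratio. Hence, for a suitable multiple $\mu$ of $P$,

$$F(z)\simeq\mathbb E\sum_{|s_j-z|\le r}W_k(j|x(z))\log T\mu(s_j)-\tilde V(z),\tag{6}$$

where

$$\tilde V=V+\mathbb E\Big[\sum_{|s_j-z|\le r}W_k(j|x(z))\log w_t(s_j,z)+\tfrac12\log(2\pi et)\Big]=V+o(1).$$

If a unit interval has mass $\mu_0>0$, take a mass point $z$ in it. Then $T\mu(s)\ge c\mu_0e^{-C(s-z)^2}$, and $F(z)=0$ gives $\mu_0\le C$. Hence $T\mu\le C$. If $\mu[z-B,z+B]\le1/B$, then $T\mu\le C/B$ on $[z-1,z+1]$, which makes (6) negative for large $B$. This proves 1), and also

$$ce^{-C\operatorname{dist}(s,[0,A])^2}\le T\mu(s)\le C.\tag{7}$$

By Lemma 1 and (F1), the sums above may be replaced by integrals, and $\tilde V$ is regular as a function of $\theta$. Let $\ell_0$ be its holomorphic approximation, chosen real on the real axis. It is bounded on $[0,A]$. The two-constants theorem therefore gives $\ell_0=O(N^{1/20})$ and $\ell_0'=O(N^{-9/20})$ within distance $\varepsilon\sqrt N$ of $[0,A]$, for some $\varepsilon>0$.

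For holomorphic $\ell$ with $\ell'=o(1)$, define

$$\mathcal N\ell(z)=\mathbb E\int_{-r}^rw_t(z+v,z)\log\Big(\int_{-r}^rw_t(z+v,z+v+v')e^{\ell(z+v+v')}dv'\Big)dv .$$

By (4), the inner integral is $e^{\ell(z+v)}(1+O(N^{-1/2}+\sup|\ell'|))$. So $\mathcal N\ell$ is holomorphic, and $\mathcal N\ell_0-\ell_0=O(N^{-9/20})$.

The derivative of $\mathcal N$ in a direction $\eta$ averages $\eta(z+v+v')$ against a complex kernel. This kernel has integral $1+O(N^{-1/2})$ and bounded absolute first moment. By Cauchy's estimate, the derivative differs from $\eta(z)$ by at most $(C/r)\sup_{|z'-z|\le3r}|\eta(z')|$.

Iterate $\ell_{i+1}=\ell_i+\ell_0-\mathcal N\ell_i$, shrinking the neighborhood by $4r$ at each step. By induction,

$$|\mathcal N\ell_i-\ell_0|=|\ell_{i+1}-\ell_i|\le CN^{-9/20}(C/r)^i,\qquad \ell_i'=O(N^{-9/20}).$$

At $i=\lfloor\varepsilon\sqrt N/(8r)\rfloor$, the first bound is $\exp(-cN^{1/3}(\log N)^{2/3})$, which is negligible. Take $\rho=e^{\ell_i}$. Substituting $\tilde V\simeq\mathcal N\ell_i$ in (6) gives (5) for real $z\in[0,A]$.

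On the disc of radius $2BN^{1/6}$ about $z_0$, both sides of (5) are $O(e^{CN^{1/3}})$. This follows from (4), Proposition 1 and $|x|+|1-x|=\cosh\operatorname{Im}\theta$. The two-constants theorem extends (5) to the smaller disc. ∎

The ends of the input interval are described by the following objects.

**Definition 1.** A *half-line equilibrium* for a law of $t$ is a positive measure $\mu$ on $[0,\infty)$, with bounded mass on unit intervals, such that $F=\mathbb E\,\phi_t*\log(\phi_t*\mu)$ is nonnegative on $[0,\infty)$ and zero on $\operatorname{supp}\mu$.

We treat this as the case $A=\infty$, $w_t(s,z)=\phi_t(s-z)$, $\rho\equiv1$, with no truncation or error terms. The proof of Proposition 2(1) applies, with constants depending only on the range of $t$.

Seen from either end, $\mu$ divided by the value of $\rho$ at that end has subsequential limits as $N\to\infty$. By Proposition 2, these are half-line equilibria with $t=u_+/U$, where $U$ is stationary for some input law on $[a,b]$. The functions $F$ converge locally uniformly in $\mathbb C$. The limit has infinitely many zeros and tends to $-\infty$ at $-\infty$, so it is not affine. In particular, by Hurwitz's theorem, only $O(1)$ mass points lie within any fixed distance of the ends.

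**Definition 2.** Put $\nu=\mu-\rho\,dz$, $g=\phi_t*\nu$, and $\|G\|_I^2=\mathbb E\int_I|G|^2ds$. Let $M(\xi)=\mathbb Ee^{-t\xi^2}$. Let $\Pi_\xi$ be the probability law proportional to $e^{-t\xi^2}\Pi(dt)$, and let $\tau(\xi)$ be its mean. The *local frequency* $\omega(z)$ and the *profile* $y(z)$ are defined by

$$\|g\|^2_{[z-\omega(z),\,z+\omega(z)]}=\rho(z)^2M(\omega(z)),$$

$$y(z)=\Phi(\omega(z)),\qquad\Phi(\omega)=\frac2\pi\int_0^\omega\xi^2\tau(\xi)^2d\xi .$$

By monotonicity, $\omega(z)$ is unique and continuous. The profile converges pointwise in the limits just described. For a fixed channel, Lemma 2 shows that as $N,\omega\to\infty$,

$$M(\omega)=e^{-(1+o(1))\omega^2},\qquad\Phi(\omega)\sim\frac{2\omega^3}{3\pi}.\tag{8}$$

Our main tool is Lemma 5. Roughly, it says that a line can support $y$ from below, far from the ends, only if its slope is an odd integer.

**Theorem 1.** For all $0<a<b<1$ and $0<\beta<1$, we have $K_N\ge(\kappa-o(1))N^{2/3}$.

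*Proof.* Let $p$ be smooth on $[0,1]$, with $p(0)=p(1)=0$ and $|p'|<1$. Let $z_0$ minimize $y(z)-Ap(z/A)$.

Suppose the minimum tends to $-\infty$ along a subsequence. Then $d(z_0)\to\infty$ and $y(z_0)\le d(z_0)$. Lemma 5 applies with $c_-=c_+=\lim p'(z_0/A)\in(-1,1)$, which is a contradiction. So the minimum is bounded below.

Letting $p(u)$ approach $\min(u,1-u)$, we get $y\ge d-o(A)$ uniformly. By (8) and Lemma 6(1), each unit interval with $d(z)\ge\varepsilon A$ contains at least $(1-o(1))(3\pi d(z)/2)^{1/3}/(2\pi)$ mass points. Sum over these intervals, let $\varepsilon\to0$, and use (2). ∎

**Theorem 2.** For all $0<a<b<1$ and $0<\beta<1$,

$$\limsup_{N\to\infty}\frac{K_N}N\le\gamma:=\inf_{\sigma>1}\frac{\log(1+\sigma(b-a))}{2\log\sigma}<\frac12 .$$

*Proof.* We return to the variable $x$. Interior mass points are multiple zeros of $F$. By Rolle's theorem, the polynomial $p=x(1-x)F''$ has at least $2K_N-4$ zeros in $[a,b]$, counted with multiplicity. The half-line limits of $F$ are not affine, so there are $a_N\to a$ and $b_N\to b$ at which $|p|\ge1$.

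On the circles of radius $B=\sigma(b-a)/2$ about these two points, Proposition 1 gives $\log|p|\le N\log(1+2B)+o(N)$. Add the two Jensen formulas. Since $(x-a)(b-x)\le(b-a)^2/4$, each zero in $[a,b]$ contributes at least $2\log\sigma-o(1)$. Thus

$$(2K_N-4)(2\log\sigma-o(1))\le2N\log(1+\sigma(b-a))+o(N).$$

Any $\sigma>1/(1-b+a)$ shows that $\gamma<1/2$. ∎

**Theorem 3.** For every $\Lambda>1$ there is $\delta(\Lambda)>0$ with the following property. If $0<a<b<1$ and $0<\beta<1$ satisfy (1), then every sequence of optimal i.i.d. inputs has

$$K_N=(\kappa+o(1))N^{2/3}.$$

*Proof.* Take $\delta$ from Lemma 7, and consider the 2-Lipschitz function

$$\bar y(z)=\min_{s\in[0,A]}\big(y(s)+2|z-s|\big).$$

If $z_0$ attains this minimum, then $y(s)\ge y(z_0)-2|s-z_0|$ for all $s$. The half-line limits show that $y(0)$ and $y(A)$ are bounded, so $y(z_0)\le2d(z_0)+C$.

*Step 1: if $d(z)\to\infty$, then $d(z_0)\to\infty$ and $|z-z_0|=O(\omega(z_0))$.* Suppose that $z_0\le B$ along a subsequence; the other end is symmetric. Lemma 7, applied to a half-line limit, gives a fixed $z_*$ with $y(z_*)-2z_*<-2B$ along a further subsequence. Then

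$$y(z_*)+2(z-z_*)<2(z-B)\le\bar y(z),$$

which is impossible. Hence Lemma 5 applies at $z_0$. If $|z-z_0|/\omega(z_0)\to\infty$, it applies with $c_-=c_+=\pm2$, which is also impossible.

*Step 2: $\bar y\le d+o(A)$ uniformly.* By symmetry, it suffices to rule out $\bar y(z)\ge(1+\varepsilon)z+\varepsilon A$ for fixed $\varepsilon\in(0,1)$. Given such $z$, let $z_1$ minimize $\bar y(s)-(1+\varepsilon)s$ on $[\sqrt A,z]$. The minimum is at most $C\sqrt A$, so the Lipschitz bound gives $z-z_1\ge cA$.

Let $z_0$ attain $\bar y(z_1)$. By Step 1, it lies within $O(\omega(z_0))$ of $z_1$. On $[z_1,z]$ we have

$$y(s)\ge\bar y(s)\ge y(z_0)+(1+\varepsilon)(s-z_1).$$

Lemma 5 therefore applies with $c_+=1+\varepsilon$ and $c_-=2$. No odd integer lies between these slopes.

*Step 3: counting.* Put $\Omega=\Phi^{-1}(\bar y)$. If $d(z)\to\infty$, Step 1 gives $\Omega\sim\omega(z_0)$ on $[z,z+\Omega(z)]$. By Lemma 6(2), the number of mass points in this interval is $(1+o(1))$ times the integral of $\Omega/2\pi$ over it.

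This holds along every such sequence. So for each $\varepsilon$ there is $B$ such that the factor is at most $1+\varepsilon$ whenever $d(z)\ge B$ and $N$ is large. Cover $[B,A-B]$ by consecutive intervals of this form. The two ends hold $O(1)$ mass points, so

$$K_N\le O(1)+\frac{1+\varepsilon}{2\pi}\int_0^A\Omega\,dz\le(1+\varepsilon+o(1))\,c_0A^{4/3},$$

by Step 2, (8) and (2). Theorem 1 gives the matching lower bound. ∎

**Remark 1 (Short epochs).** The first-order discretization of the binding kinetics with period $\Delta$ has $a=k_+c_{\min}\Delta$, $b=k_+c_{\max}\Delta$ and $\beta=k_-\Delta$. The ratio $(\beta+b)/(\beta+a)$ does not depend on $\Delta$. Thus, for any positive rates and any $0<c_{\min}<c_{\max}$, Theorem 3 holds for every sufficiently small fixed $\Delta$.

**Remark 2 (Effect of memory).** The mean unbound fraction is $\beta/(\beta+\mathbb EX_1)$. By Proposition 2(1), it stays a fixed distance below $u_+$. Under (1), the alphabet size is thus governed by the epochs with the most free receptors, however rare these epochs are.

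## V. Conclusion

Under condition (1), the bound $(N+4)/2$ of [1] is replaced by the exact asymptotic count $\kappa N^{2/3}$. For all other parameters with $0<a<b<1$, the same expression is a lower bound, and the linear upper bound holds with a smaller coefficient. Condition (1) enters only through Lemma 7. We have not determined whether it can be removed, and we have not treated $a=0$.

## Appendix

**Lemma 1.** Assume Proposition 2(1). For $k/N$ near $[u_-,u_+]$ and $\operatorname{Re}j/k$ near $[a,b]$, the function $\log Q_k(j)$ is holomorphic and $O(N)$ in $|\operatorname{Im}j|<c\sqrt N$. Moreover, $V$ is regular on $[a,b]$.

*Proof.* Let both $k$ and $j$ be complex, with real parts as stated. Let $p$ be the point of $[a,b]$ nearest to $p'=\operatorname{Re}j/\operatorname{Re}k$. Consider the region

$$|\operatorname{Im}k|<\varepsilon N,\qquad|\operatorname{Im}j-p\operatorname{Im}k|<\varepsilon\sqrt N .$$

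In the formula

$$\frac{Q_k(j)}{W_k(j|p)}=\int\Big(\frac xp\Big)^j\Big(\frac{1-x}{1-p}\Big)^{k-j}dP(x),$$

the integrand has phase

$$-\operatorname{Im}k\,D(p\|x)+(\operatorname{Im}j-p\operatorname{Im}k)\log\frac{x(1-p)}{p(1-x)} .$$

Weight $P$ by the modulus of the integrand, and normalize. Under this law, $N(x-p)^2$ has bounded mean. For $p'\in[a,b]$, this follows from Proposition 2(1). Moving $p'$ outside $[a,b]$ tilts the law monotonically toward $p$, and so decreases that mean.

For small $\varepsilon$, the mean absolute phase is therefore at most $1/2$. The real part of the integral is then at least half the integral of the modulus. Hence $\log Q_k(j)$ is holomorphic and $O(N)$ in the region.

Now integrate $-Q_k\log Q_k$ in $j$ along the polygon with vertices $ka-\varepsilon N$, $ka$, $kb$, $kb+\varepsilon N$. This path lies in the region and depends holomorphically on $k$. On it, $j/k-x$ makes an angle $O(\varepsilon)$ with the real axis for every $x\in[a,b]$. Thus $\operatorname{Re}(kD(j/k\|x))\ge0$, and Stirling's formula gives $|W_k(j|x)|\le C$.

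The integral is therefore holomorphic in $k$ and polynomially bounded. For integer $k$, it is $\simeq$ the output entropy, by (F1). The same path handles the conditional entropy. So $I_k$ is given by a regular function of $k/N$.

Apply (F1) to the sum defining $\bar I(u)$, and integrate in the variable $v=\sqrt N(\theta(k/N)-\theta(u))\in[-r,r]$. The expansion (4), for $N$ trials, shows that $\bar I$ is regular on $[u_-,u_+]$.

Finally, truncate the series for $V$ after $N$ terms, with error $O(\lambda^N)$. Each $U_i$ is an affine contraction in $x$ taking $[a,b]$ into $[u_-,u_+]$. Hence $V$ is regular. ∎

Lemmas 2, 3 and 5 concern sequences of either of two kinds:

- **(i)** optimal inputs for a fixed channel, with $N\to\infty$;
- **(ii)** half-line equilibria with $t=u_+/U$, where $b-a\to0$, the first inequality of (1) holds with a fixed $\Lambda$, and $U$ is stationary for an arbitrary input law on $[a,b]$.

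We pass to subsequences freely.

**Lemma 2.** The variable $t$ stays in a compact subset of $(0,\infty)$. If $\omega\to\infty$, there is a continuous function $\tau_*$ such that $\Pi_\xi$ converges to the point mass at $\tau_*(\Xi)$ whenever $\xi/\omega\to\Xi>0$. In case (i), $\Pi(t\le1+\varepsilon)\ge c(\varepsilon)>0$ and $\tau_*\equiv1$. In case (ii), $\Pi$ itself converges to a point mass.

*Proof.* In case (i), Proposition 2(1) shows that every fixed subinterval of $[a,b]$ has $P$-mass bounded below. A bounded string of inputs near $a$, or alternately near $b$ and $a$, brings $U$ close to $u_+$. This gives the bound on $\Pi$. Since $t\ge1-o(1)$, we get $\tau_*\equiv1$.

In case (ii), note that $u_+-u_-\le(b-a)u_+/(1-\lambda)$. If $\beta+a$ is bounded below, then $t\to1$ uniformly and we are done. Otherwise $\beta+b\to0$ and $1\le t\le\Lambda$. The recursion for $U$ gives

$$\frac{\operatorname{Var}U}{(\mathbb EU)^2}\le\frac{(b-a)^2}{\beta+a}\le\Lambda(b-a)\to0 .$$

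Let $G(v)=\mathbb P(U>v)$. We claim that for $v\ge\beta$ and $q>1$,

$$G(qv)\,G(v/q)\le G(v-\beta)^2.\tag{9}$$

Run the chain $v_i=f_{X_{-i}}^{-1}(v_{i-1})$ from $v_0=v$. At any finite stopping time $i$, the conditional probability of $U_{-1}>v$ is $G(v_i)$. If $p$ is the probability that the chain reaches $(-\infty,v/q]$, then $G(v)\ge pG(v/q)$.

The maps $f_x^{-1}$ are increasing and satisfy $f_x^{-1}(qv)\ge qf_x^{-1}(v)$. So the chain started at $qv$ reaches $(-\infty,v]$ with probability at most $p$. It must do so when $U_{-1}>qv$, because the inverse maps expand. On arrival it is at least $v-\beta$. Thus $G(qv)\le pG(v-\beta)$, which proves (9).

By Helly's theorem, $-\omega^{-2}\log G(u_+v)$ converges to a nondecreasing $[0,\infty]$-valued function $J$ at its continuity points. Take $J$ left-continuous. It is zero below $1/\Lambda$ and infinite above $1$. Since $\beta/u_+\to0$, (9) makes $J$ convex in $\log v$.

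Hence $J(v)+\Xi^2/v$ has a unique minimizer $v_\Xi$, which is continuous in $\Xi$. We have $M(\xi)\ge G(u_+v)e^{-\xi^2/v}$ for all $v$, while the event $v<U/u_+\le v'$ contributes at most $G(u_+v)e^{-\xi^2/v'}$ to $M(\xi)$. A fine partition now shows that $\Pi_\xi$ concentrates at $1/v_\Xi$. ∎

**Lemma 3.** If $d(z_0)\to\infty$, then $\nu(z_0+\cdot)\to0$ vaguely, and $\omega(z_0)\to\infty$.

*Proof.* Divide by $\rho(z_0)$ and take a limit. We obtain a measure $\mu$ on $\mathbb R$ with $c\le1+g=\phi_t*\mu\le C$. Its function $F$ is nonnegative and vanishes on its support. For $\chi=e^{-\varepsilon|z|}$ we have $\phi_t*(\chi\nu)=\chi g+O(\varepsilon\chi)$, so

$$0\ge\int\chi F\,d\nu\ge c\,\mathbb E\!\int\chi g^2-C\varepsilon\,\mathbb E\!\int\chi|g| .$$

By Cauchy–Schwarz, $\mathbb E\int\chi g^2\le C\varepsilon$. Letting $\varepsilon\to0$ gives $g=0$, and hence $\nu=0$. Definition 2 then forces $\omega(z_0)\to\infty$. ∎

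**Lemma 4.** Let $t$ stay in a compact subset of $(0,\infty)$, and let $\omega\to\infty$. Let $I$ be an interval of length $2\omega$, and $2I$ its concentric double. Let $\sigma$ have bounded variation on unit intervals, and put $G=\phi_t*\sigma$. Suppose $\|G\|_{2I}\le\eta$, where $\eta\ge e^{-C\omega^2}$.

1. For fixed $l$, we have $\|G^{(l)}\|_I=O(\eta\omega^l)$ and, in the norm $\|\cdot\|_I$,
$$\int(v/\omega)^l\phi_t(v)\,d\sigma(s+v)=(t/\omega)^lG^{(l)}(s)+o(\eta).$$
2. Given $c>0$, there is a constant $B'$ with the following property. Suppose $\psi(t,s,v)$ is holomorphic and bounded by $\psi_1$ in $|v|\le B'\omega$, and $|\phi_t\psi|\le\psi_2e^{-cv^2}$ for real $v$. Then
$$\Big\|\int\phi_t(v)\psi(t,s,v)\,d\sigma(s+v)\Big\|_I\le(C\psi_1+o(1)\psi_2)\,\eta .$$

*Proof.* The function $\log\|G(\cdot+\zeta)\|_I$ is subharmonic in $|\zeta|\le\omega$. It is at most $C\omega^2$ there, and at most $\log\eta$ on the real diameter. By the two-constants theorem, $\|G(\cdot+\zeta)\|_I\le\eta e^{C\omega|\zeta|}$. Part 1) follows from Cauchy's estimate on $|\zeta|=1/\omega$ and the identity

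$$\int e^{\zeta v/t}\phi_t(v)\,d\sigma(s+v)=e^{\zeta^2/2t}G(s+\zeta).$$

For $B\ge1$ and $1\le l\le B\omega^2$, use instead the circle $|\zeta|=l/(B\omega)$. It bounds the norm of the integral in 1) by $\eta(C_1B)^l$, with $C_1$ independent of $B$. If $B'\ge2C_1B$, the Taylor polynomial of $\psi$ of degree $\lfloor B\omega^2\rfloor$ thus contributes at most $2\psi_1\eta$.

On $|v|\le B'\omega/2$, the Taylor remainder is $O(\psi_12^{-B\omega^2})$. For larger real $v$, the polynomial is $O(\psi_1\omega^2e^{Bv^2/B'^2})$. The remaining contribution is therefore at most $(\psi_1+\psi_2)\omega^C(2^{-B\omega^2}+e^{-c'B'^2\omega^2})$. Choosing first $B$ and then $B'$ large proves 2). ∎

**Lemma 5.** Suppose that $d(z_0)\to\infty$, $y(z_0)\le Cd(z_0)$, and $y(z)\ge y(z_0)-C|z-z_0|$ on $[0,A]$. Put $\omega=\omega(z_0)$ and $S=M(\omega)$.

1. For each fixed $B$, $\int_{|z-z_0|\le B\omega}F\,dz=O(S)$. For some $B$, this integral is at least $cS$.
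2. Suppose also that, for each fixed $Z$ with $\pm Z\ge0$,
$$y(z_0+\omega Z)\ge y(z_0)+\omega\big(c_\pm Z-C-o(1)\big).$$
Then some odd integer $l$ satisfies $c_+\le l\le c_-$.

*Proof.* Scale $\mu$ and $\rho$ so that $\rho(z_0)=1$. By Lemma 3, $\omega\to\infty$. Since $\Phi(\omega)\asymp\omega^3$, we have $d(z_0)\ge c\omega^3$. In case (i) this gives $\omega=O(N^{1/6})$, so negligible errors are smaller than every power of $S$. Write $s=z_0+\omega Z$ and $I(Z)=z_0+\omega[Z-1,Z+1]$.

*Growth.* Definition 2 gives

$$\frac{d(-\log M)}{d\Phi}(\xi)=\frac{\pi}{\xi\,\tau(\xi)}.\tag{10}$$

For $|Z|\le c\omega^2$, the hypothesis thus yields $\omega(s)\ge c\omega$ and $M(\omega(s))\le Se^{C|Z|}$. Consequently,

$$\|g\|_{I(Z)}+\|L\|_{I(Z)}\le C\sqrt S\,e^{C|Z|}.\tag{11}$$

For $L$, we used $|L|\le C|T\nu|$ on $[0,A]$, and Lemma 4 with $\psi=w_t/\phi_t$. This $\psi$ is bounded on the required disc by (4). For $|Z|>c\omega^2$, (11) follows directly from (7) and the boundedness of $g$. In case (i), we set $L=0$ outside $[-r,A+r]$.

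Let $m(dt,dZ,d\Xi)$ be a semiclassical measure of $(\omega/S)^{1/2}g(z_0+\omega Z)$, with $\Xi$ corresponding to $(i\omega)^{-1}\partial_s$. By Lemma 4(1), polynomial symbols are allowed. The measure $m$ has mass at least $1$ on $|Z|\le1$, and grows at most exponentially in $Z$. It is even in $\Xi$, because $g$ is real.

*Three limits.* Let $\chi(Z)$ be any real Gaussian function. Let $\vartheta$ be smooth with compact support in $(-1,1)$, and put $\sigma=\vartheta((i\omega)^{-1}\partial)(\chi\nu)$. We claim that

$$S^{-1}\int\chi F\,d\nu\to\int\chi(Z+it\Xi)\,dm,\tag{12}$$

$$(\omega S)^{-1}\int\chi F'\,d\nu\to-i\int\Xi\,\chi(Z+it\Xi)\,dm,\tag{13}$$

$$S^{-1}\int\chi F\sigma\,dz\to\int\vartheta(\Xi)\,\chi(Z+it\Xi)^2\,dm.\tag{14}$$

The integrals on the left are over $[0,A]$. Outside this interval, $\chi\le e^{-c\omega^4-cZ^2}$. So by (5), the integral in (12) is $\mathbb E\int L\,T(\chi\nu)\,ds+o(S)$.

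Lemma 4 gives $\|T(\chi\nu)\|_{I(Z)}\le C\sqrt Se^{-cZ^2}$, and the same bound for $\phi_t*(\chi\nu)$. With (11), this reduces the limit to bounded $Z$. There, Lemma 3 gives $L=(1+o(1))T\nu$ uniformly.

By (4), $w_t/\phi_t$ converges, as a function of $v/\omega$, to $\exp(\Gamma_0(v/\omega)^3/t)$ with $\Gamma_0$ real. Lemma 4(2) lets us approximate each multiplier by a polynomial in $v/\omega$. Lemma 4(1) then replaces $v/\omega$ by the symbol $it\Xi$. Thus $T\nu$ and $T(\chi\nu)$ arise from $g$ through the symbols

$$e^{-i\Gamma_0t^2\Xi^3}\qquad\text{and}\qquad e^{-i\Gamma_0t^2\Xi^3}\chi(Z+it\Xi).$$

The common factor has modulus one and cancels in the inner product. This proves (12). Applying $\omega^{-1}\partial_z$ to the kernel adds the factor $-v/(t\omega)+o(1)$, which proves (13).

By Plancherel's theorem, $\int|\widehat{\chi\nu}|^2M\,d\xi=O(S)$. For some $\varepsilon>0$, Cauchy–Schwarz then gives

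$$\sup|\sigma|^2\le\frac{C\omega S}{M((1-\varepsilon)\omega)}\to0.\tag{15}$$

Also, $\phi_t*\sigma$ has norm $O(\sqrt S)$ and arises from $g$ through the symbol $\vartheta(\Xi)\chi(Z+it\Xi)$. Applying Lemma 4 to $\sigma$ proves (14).

*Use of optimality.* Since $F$ vanishes on $\operatorname{supp}\mu$, the left side of (12) equals $-S^{-1}\int\chi F\rho\,dz$. As $F\ge0$, we get $\int\chi F\,dz=O(S)$ for every Gaussian $\chi$. By (15), the limit in (14) is zero.

Next, $F'$ vanishes at interior mass points. Integration by parts gives $\int\chi F'd\nu=\int(\chi\rho)'F\,dz+o(S)=o(S)$. So the limit in (13) is also zero.

*Support of $m$.* The $(t,\Xi)$-marginal of $|\chi(Z+it\Xi)|^2m$ is the limit of

$$(2\pi S)^{-1}|\widehat{\chi\nu}(\xi)|^2M(\xi)\,\Pi_\xi(dt)\,d\xi,\qquad\xi=\omega\Xi .$$

Since $|\widehat{\chi\nu}|\le C\omega$, it has no mass on $|\Xi|>1$. By Lemma 2, $t=\tau_*(|\Xi|)$ almost everywhere on $\Xi\ne0$. Hence $t\Xi$ is $m$-almost everywhere a function of $\Xi$.

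Disintegrate $m$ over $\Xi$. By (14), for almost every $|\Xi|<1$,

$$\int e^{-2(Z+it\Xi-\zeta)^2}dm_\Xi=0$$

for all rational $\zeta$, and so for all complex $\zeta$. Taking $\zeta=it\Xi$ gives $m_\Xi=0$. Therefore $m$ is carried by $\Xi=\pm1$ and $t=\tau_1:=\tau_*(1)$.

*Classification.* Let $h(\zeta)=\int e^{-(Z-\zeta)^2}dm$. This function is entire, and positive on $\mathbb R$. For real $\zeta$, (12) and (13) now read

$$h(\zeta+i\tau_1)=h(\zeta-i\tau_1)=-\lim S^{-1}\int e^{-(Z-\zeta)^2}F\rho\,dz\le0.\tag{16}$$

So $h$ has period $2i\tau_1$. It grows at most exponentially in a period strip, so its Fourier series is finite:

$$h(\zeta)=\sum_{l=l_-}^{l_+}h_le^{l\pi\zeta/\tau_1},\qquad h_{l_-},h_{l_+}>0 .$$

By (16), $\sum(-1)^lh_le^{l\pi\zeta/\tau_1}\le0$ on $\mathbb R$. Letting $\zeta\to\pm\infty$ shows that $l_-$ and $l_+$ are odd.

The limit in (16) is not identically zero. The bound $O(S)$ for a wider Gaussian controls the tails of that integral, and 1) follows.

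Under the hypothesis of 2), equation (10) gives $h(\zeta)\le Ce^{-\pi c_\pm\zeta/\tau_1}$ for $\pm\zeta\ge0$. Hence $c_+\le-l_+\le-l_-\le c_-$. ∎

**Lemma 6.**

1. Consider case (i), or positive measures with bounded mass on unit intervals, $t\equiv1$ and $\rho\equiv1$. Suppose $\omega\to\infty$, $I=[z_0-\omega^2,z_0+\omega^2]\subset[0,A]$, and $\|g\|_I^2\le e^{-(1-o(1))\omega^2}$. Then $[z_0,z_0+1)$ contains at least $(1-o(1))\omega/2\pi$ support points.
2. In case (i), under the hypotheses of Lemma 5(1), the interval $z_0+\omega[Z_1,Z_2]$ contains $(Z_2-Z_1+o(1))\omega^2/2\pi$ mass points, for fixed $Z_1<Z_2$.

*Proof.* 1) Center the coordinate $v$ at a point of $[z_0,z_0+1)$. Put $\omega'=(1-\varepsilon)\omega$ and, following [8],

$$\psi(v)=e^{-v^2/2\omega}\Big(\frac{\sin(\omega'v/2)}{\omega'v/2}\Big)^2 .$$

This is an average of the functions $e^{i\xi v-v^2/2\omega}$ over $|\xi|\le\omega'$. Completing the square gives $\psi=\phi_t*\psi_t$, where

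$$|\psi_t(v)|\le2e^{(1+o(1))t\omega'^2/2}e^{-v^2/2\omega}.$$

Average the identity $\int\psi\,d\nu=\int\psi_tg$ over $t\le1+\varepsilon$. This gives $\int\psi\,d\nu=O(e^{-c\omega^2})$. So each mass is at most $(1+o(1))2\pi\rho(z_0)/\omega'$. The hypothesis also makes $\nu(z_0+\cdot)$ tend to zero vaguely, so the unit interval has mass $\rho(z_0)+o(1)$. Let $\varepsilon\to0$.

2) Put $\Psi_N(\zeta)=\omega^{-2}\log|F(z_0+\omega\zeta)|$. By (4), (5), (8), (11) and $t\ge1-o(1)$,

$$\Psi_N(\zeta)\le\tfrac12\big((\operatorname{Im}\zeta)^2-1\big)+o(1)$$

locally uniformly. By Lemma 5(1) and (F2), a subsequence converges to a subharmonic $\Psi$, with $\Psi\ge-1$ at some real point.

Bound $\Psi_N$ by its Poisson integral in the rectangle $|\operatorname{Re}\zeta|\le B$, $0\le\operatorname{Im}\zeta\le1$. On the top and sides, $\Psi_N\le o(1)$. On the bottom, its average is at most $-1+o(1)$, by Lemma 5(1) and Jensen's inequality. Letting $B\to\infty$ and reflecting, we get $\Psi\le-1+|\operatorname{Im}\zeta|$ in the strip $|\operatorname{Im}\zeta|<1$.

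The measure $\Delta\Psi/2\pi$ is the limit of the zero-counting measures of $F$, divided by $\omega^2$. Part 1) applies at all points within $O(\omega)$ of $z_0$, and interior mass points are multiple zeros. So this measure dominates $dZ/\pi$ on the real axis, which equals $\Delta|\operatorname{Im}\zeta|/2\pi$.

Hence $\Psi-|\operatorname{Im}\zeta|$ is subharmonic in the strip and attains its maximum $-1$ inside. It is therefore constant. The limiting zero measure in the strip is exactly $dZ/\pi$, which gives the matching upper count. ∎

**Lemma 7.** For every $\Lambda>1$ there is $\delta(\Lambda)>0$ with the following property. Under (1), every half-line equilibrium with $t=u_+/U$, for any input law on $[a,b]$, satisfies $\inf_z(y(z)-2z)=-\infty$.

*Proof.* We first show that $y(z)-1.9z$ is unbounded below when $t$ is constant. Suppose it is bounded below, and rescale so that $t=1$. Then

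$$\|g\|^2_{[z,z+1]}\le e^{-(1-o(1))\Omega(z)^2},\qquad\Omega(z)=(1.9\cdot3\pi z/2)^{1/3}.$$

For large $A$, let $\mu^*$ and $\nu^*$ be the reflections of $\mu$ and $\nu$ about $A/2$. Put $\chi(z)=\int_{z-A/2}^\infty\phi_A$, and let $\tilde\mu$ be the restriction of $\chi\mu+(1-\chi)\mu^*$ to $[0,A]$. Write $q=\phi_1*\mu$, $\tilde q=\phi_1*\tilde\mu$ and $\tilde F=\phi_1*\log\tilde q$. Below, $\eta$ denotes any bound of the form $\exp(-(1-o(1))\Omega(A/2)^2/2)$.

We have

$$\tilde q-q=\phi_1*\big((1-\chi)(\nu^*-\nu)\big)+O(e^{-cA}).$$

Its $L^2$ norm on $[0,A/2+A^{0.9}]$ is at most $\eta$. Indeed, Lemma 4 applies within $A^{0.9}$ of $A/2$, and farther left $1-\chi\le e^{-cA^{0.8}}$. On this interval, $q$ and $\tilde q$ are bounded below. On $[-A^{0.4},0]$, (7) gives $\tilde q/q=1+O(e^{-cA})$. Elsewhere both logarithms grow at most quadratically.

It follows that $|\tilde F-F|\le\eta$ on $[0,A/2]$. On that interval we also have $(1-\chi)F\le\eta$. By symmetry, $\tilde F\ge-\eta$ on $[0,A]$, and $\int\tilde F\,d\tilde\mu\le\eta$.

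Let $\mu_A$ be the optimal Gaussian-channel input on $[0,A]$, and put $q_A=\phi_1*\mu_A$. Scale it so that $F_A=\phi_1*\log q_A$ is nonnegative on $[0,A]$ and zero on the support [13]. As in Proposition 2(1), $q_A\le C$ and $\mu_A$ has mass $O(A)$. Therefore

$$c\int(\tilde q-q_A)^2\le\int(\tilde q-q_A)\log\frac{\tilde q}{q_A}=\int(\tilde F-F_A)\,d(\tilde\mu-\mu_A)\le\eta .$$

So Lemma 6(1) applies to $\mu_A$, wherever $d(z)\ge\varepsilon A$, with frequency $\min\{\Omega(d(z)),\Omega(A/2)/\sqrt2\}$. Integrating, we find that $\mu_A$ has at least

$$\Big(\frac43\Big(\frac1{\sqrt2}-\frac1{16}\Big)1.9^{1/3}-o(1)\Big)c_0A^{4/3}>1.06\,c_0A^{4/3}$$

mass points. This contradicts (F4).

Now suppose the lemma fails. Then there is a sequence of kind (ii) in which each $y(z)-2z$ is bounded below. For each member, $y(z)-1.9z$ attains its minimum at some $z_0$.

By Lemma 2, a subsequence converges to an equilibrium with constant $t$, and the profiles converge pointwise. By the first part of the proof, the minima tend to $-\infty$. Hence $z_0\to\infty$ and $y(z_0)\le1.9z_0$. Lemma 5 then applies with $c_-=c_+=1.9$, which is a contradiction. ∎
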